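# Overfitting Starts by a Fifth of the Degree: The Memorization Capacity of Linear Graph Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear graph embedding classifies a pair of nodes by the sign of the inner product of their vectors. Gao et al. (2018) observed that dimension $d$ suffices to fit every labeling of the edges of a $d$-regular graph. We ask how far the dimension must drop before this ability is lost. Counting parameters suggests $d/2$, and Cover's rule of two labels per parameter suggests $d/4$. Both are too large. For graphs whose degree and girth exceed absolute constants, we prove that (a) every labeling can be fitted exactly in dimension $0.205d$, with vectors whose norm has the smallest possible order, and (b) most labelings cannot be fitted in dimension $0.106d$. The constant behind (a) is $(1-\Theta_0)/2$, where $\Theta_0$ is the de Gennes constant from the theory of superconductivity. As a consequence, the VC dimension of linear graph embedding, and of low-rank matrices, can exceed $2.43$ times the number of parameters.

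## 1 Introduction

Linear graph embedding methods assign a vector $x_u\in\mathbb R^D$ to each node. They train these vectors so that $x_u^Tx_v$ is positive on observed edges and negative on sampled non-edges. Gao et al. (2018) argue that such methods generalize because the vectors are short, and that the dimension plays little role. Their Claim 1 supplies the negative half of this argument: if the training pairs form a $d$-regular graph, then dimension $d$ is enough to fit arbitrary labels.

That claim leaves open when a dimension constraint does prevent memorization. It is sharp for the clique $K_{d+1}$, because $d+1$ pairwise obtuse vectors need $d$ dimensions. A sparse sample of training pairs, however, looks locally like a tree. In this paper we show that on such graphs *every labeling can be memorized even when the labels outnumber the parameters by a factor of $2.43$*. More precisely:

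- We construct an embedding of dimension $0.205d$ with no training error, for any labeling of any graph of large degree $d$ and large girth. The required girth depends neither on $d$ nor on the number of nodes.
- We show that this dimension is optimal within a factor of two, and that the norm of the vectors is optimal within a constant factor.

### Paper Outline

Section 2 defines the problem and recalls the known benchmarks. Section 3 states the results, and Section 4 describes the construction. Section 5 discusses the results, and Section 6 concludes. The appendix contains other related work and all proofs.

## 2 Preliminaries

### 2.1 The Memorization Problem

Let $G=(V,E)$ be a finite simple graph with $n$ nodes and $m$ edges, and let $N(u)$ be the neighborhood of $u$. The edges are the training pairs, and they carry labels $y\in\{\pm1\}^E$. An embedding $x:V\to\mathbb R^D$ *fits* $y$ if $y_{uv}x_u^Tx_v>0$ for all $uv\in E$. We write $D^*(G)$ for the least $D$ in which every labeling can be fitted.

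The *VC dimension* of $D$-dimensional embeddings of $n$ nodes is the largest number of edges of an $n$-node graph with $D^*(G)\le D$. Restricting to subgraphs of $K_{n,n}$ gives the VC dimension of $n\times n$ matrices of rank at most $D$, viewed as classifiers of their entries.

### 2.2 Two Benchmarks

A linear classifier with $k$ parameters can fit all labelings of at most $k$ points. It can fit most labelings of at most about $2k$ points (Cover, 1965). A $d$-regular graph has $nd/2$ labels and its embedding has $nD$ parameters, so these two limits correspond to $D=d/2$ and $D=d/4$.

The best earlier upper bound that we know of reaches the first benchmark. Alon, Frankl and Rödl (1985) showed that $D^*(K_{d,d})\le(1/2+o(1))d$. Their method fixes the vectors on one side and solves a linear problem at each node of the other side. With the local lemma, it extends to bipartite graphs of maximum degree $d$.

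### 2.3 The de Gennes Constant

Let $\mu(\zeta)$ be the lowest eigenvalue of $-\partial_t^2+(t-\zeta)^2$ on $[0,\infty)$ with the Neumann boundary condition. Its eigenfunction can be taken positive, and it decays rapidly together with its derivatives. The de Gennes constant is $\Theta_0=\min_\zeta\mu(\zeta)$. We use two known facts: the minimum is attained at $\zeta=\sqrt{\Theta_0}$ (Dauge and Helffer, 1993), and $\Theta_0=0.590106\ldots$ (Bonnaillie-Noël, 2012).

## 3 The Dimension at Which Memorization Begins

### 3.1 Fitting Every Labeling

**Theorem 1** (Memorization in Low Dimension). *For every $c>(1-\Theta_0)/2=0.20494\ldots$ there are constants $d_0,\ell_0,C$ with the following property. Let $d\ge d_0$, and let $G$ have maximum degree at most $d$ and girth at least $\ell_0$. Then for every $y\in\{\pm1\}^E$ there is $x:V\to\mathbb R^{\lfloor cd\rfloor}$ such that*

$$y_{uv}\,x_u^Tx_v>1\quad(uv\in E),\qquad \|x_u\|^2\le C\sqrt d\quad(u\in V).$$

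The order of the norm cannot be improved in any dimension. Every $d$-regular graph with $d\ge2$ has a labeling whose signed adjacency matrix has largest eigenvalue at most $2\sqrt{d-1}$ (Marcus, Spielman and Srivastava, 2015). For that labeling, margin one forces

$$nd/2<\sum_{uv\in E}y_{uv}x_u^Tx_v\le\sqrt{d-1}\sum_u\|x_u\|^2.$$

### 3.2 Limits on Memorization

In the other direction, we use a variant of the standard count of sign patterns.

**Claim 1.** *For every graph, at most $(5/4)^m\,9^{nD}$ labelings can be fitted in dimension $D$.*

The fitted fraction is therefore at most $(5/8)^m9^{nD}$, which is exponentially small once $m\ge4.68\,nD$. Combining the two results gives the following.

**Corollary 1.** *There are absolute constants $d_0,\ell_0,D_0,C$ such that:*

1. *Every $d$-regular graph with $d\ge d_0$ and girth at least $\ell_0$ satisfies $0.106\,d\le D^*(G)\le0.205\,d$.*
2. *For fixed $d\ge d_0$, a uniformly random $d$-regular graph satisfies the same bounds with probability tending to one as $n\to\infty$.*
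3. *For $D\ge D_0$ and $n\ge D^C$, the VC dimension of $D$-dimensional embeddings lies between $2.43\,nD$ and $4.68\,nD$. For $n\times n$ matrices of rank at most $D$, the same holds with $2nD$ in place of $nD$.*

## 4 Constructing the Embedding

Each node builds $T$ nearly orthonormal vectors, one per round, and its embedding is their rescaled sum. An edge therefore sees a $T\times T$ array of inner products. If the two endpoints ignored this edge, the rescaled array would look like a matrix $\Gamma$ of independent standard Gaussians. Instead, each endpoint tilts its next vector slightly toward the earlier vectors of the other, by amounts that depend on the entries seen so far.

### 4.1 Strategies for a Single Edge

A *strategy with budget $\delta$* is a $T\times T$ matrix $A(\Gamma)$ of polynomials such that:

- $A_{ts}=0$ for $s\ge t$, and row $t$ depends only on the entries $\Gamma_{rs}$ with $r,s<t$;
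- $\mathbb E[AA^T]=\operatorname{diag}(\nu_1,\dots,\nu_T)$, with every $\nu_t<\delta$.

Its *score* is

$$h(\Gamma)=\tfrac1T\,\mathbf 1^T\big(\Gamma+A(\Gamma)+A(\Gamma^T)^T\big)\mathbf 1 .$$

The two copies of $A$ are the contributions of the two endpoints. We write $a_+=\max(a,0)$.

**Lemma 1.** *For every $\delta>(1-\Theta_0)/2$ there is $\kappa>0$ such that, for every $\rho>0$, some strategy with budget $\delta$ has $\mathbb E(\kappa-h)_+^2<\rho^2$.*

### 4.2 Running a Strategy on All Edges

A strategy with budget $\delta$ can be run on all edges at once in dimension $\delta d$. For a labeled graph of maximum degree at most $d$, define the *deficit* of $x$ at level $\kappa$ by

$$\operatorname{def}_\kappa(x)=\max_u\Big(\frac1d\sum_{v\in N(u)}(\kappa-y_{uv}x_u^Tx_v)_+^2\Big)^{1/2}.$$

**Lemma 2.** *Fix a strategy with budget $\delta$ and numbers $\kappa,\rho>0$ with $\mathbb E(\kappa-h)_+^2<\rho^2$. Let $d$ be sufficiently large and $D=\lceil\delta d\rceil$. Every labeled graph of maximum degree at most $d$ and girth greater than $2T$ has an embedding $x:V\to\mathbb R^D$ with $\operatorname{def}_\kappa(x)\le\rho$ and $\|x_u\|^2\le2\sqrt D$ for all $u$.*

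### 4.3 Removing the Remaining Errors

A small deficit can be eliminated with a few more coordinates.

**Lemma 3.** *Fix $\varepsilon\in(0,1)$ and $\kappa>0$, and let $d$ be sufficiently large. Suppose that $G$ has maximum degree at most $d$ and girth at least $5$, and that $\operatorname{def}_\kappa(x)\le\varepsilon\kappa/512$. Then we can append at most $3\varepsilon d$ coordinates so that $y_{uv}x_u^Tx_v>\kappa/4$ on every edge. Each squared norm grows by at most $\kappa\sqrt d$.*

## 5 Discussion

The proof of Lemma 1 shows where the extra capacity comes from. As the number of rounds grows, the score of an edge takes the form

$$\int_0^1(1+\phi_q)\,dM_q+\int_0^1\beta_q\,dq,\qquad\text{subject to}\qquad\tfrac12\mathbb E\phi_q^2+\tfrac14\mathbb E\beta_q^2<\frac Dd,$$

where $M$ is a Gaussian martingale. The two controls have different origins:

- The control $\phi$ damps the noise on an edge. It comes from moving one endpoint relative to the current position of the other.
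- The control $\beta$ is a drift. It comes from correlating the movements of the two endpoints, and it exists because the score is bilinear.

Cancelling all the noise ($\phi=-1$) costs $D=d/2$, which is exactly the parameter count. Our construction cancels the noise fully only when a score reaches zero, and uses the drift to push scores away from zero.

The result strengthens the position of Gao et al. (2018). An embedding can have far fewer parameters than training labels and still memorize all of them. In the worst case over labelings, it needs only a constant factor more norm than an embedding of unlimited dimension.

## 6 Conclusion

On regular graphs of large degree and girth, the dimension needed to fit all labelings lies between $0.106d$ and $0.205d$. We have not determined the optimal constant, and we do not claim that either bound is sharp. Our thresholds on degree and girth are not explicit. Whether gradient descent finds such embeddings is also open.

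## References

- N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
- M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
- V. Bonnaillie-Noël. Harmonic oscillators with Neumann condition on the half-line. *Commun. Pure Appl. Anal.*, 2012.
- F. Catanese, S. Hoşten, A. Khetan, B. Sturmfels. The maximum likelihood degree. *Amer. J. Math.*, 2006.
- S. Chanpuriya, C. Musco, K. Sotiropoulos, C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. arXiv:2006.05592, 2020.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.
- E. Csóka, B. Gerencsér, V. Harangi, B. Virág. Invariant Gaussian processes and independent sets on regular graphs of large girth. *Random Structures Algorithms*, 2015.
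- M. Dauge, B. Helffer. Eigenvalues variation I. Neumann problem for Sturm–Liouville operators. *J. Differential Equations*, 1993.
- A. El Alaoui, A. Montanari, M. Sellke. Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree. arXiv:2111.06813, 2021.
- P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.
- Y. Gao, C. Zhang, J. Peng, A. Parameswaran. The importance of norm regularization in linear graph embedding: theoretical analysis and empirical demonstration. arXiv:1802.03560, 2018.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- C. Jones, L. Pesenti. Fourier analysis of iterative algorithms. Preprint, 2024.
- J. H. Kim, J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.*, 1998.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 2015.
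- A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.
- A. Montanari, E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326, 2023.
- A. Montanari, K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.
- A. Morgan, A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Appl. Math. Comput.*, 1987.
- Y. Peled. On the $d$-rigidity phase transition in random graphs. arXiv:2605.25711, 2026.
- N. Srebro, N. Alon, T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

## Appendix

### Other Related Works

Chanpuriya et al. (2020) study exact embeddings in which every non-edge is a negative example, which is a different problem from labeling a sparse set of pairs. Peled (2026) shows that the generic rigidity rank of regular graphs of high girth asymptotically meets the parameter count. That result concerns equations, for which the parameter count cannot be exceeded.

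Alon et al. (1985) and Srebro et al. (2004) count sign patterns of low-rank matrices. Warren's (1968) bound already gives an $O(nD)$ upper bound on the VC dimension, so Claim 1 contributes only the constant. Counting regions through critical points is also standard (Catanese et al., 2006).

Our construction belongs to the family of incremental message passing algorithms (Montanari, 2019). El Alaoui et al. (2021) ran such an algorithm on graphs of large girth to approximate the maximum cut, with one scalar per node. Here the dimension of a message is proportional to the degree, and every constraint must hold exactly. The control $\phi$ appears for linear classifiers in Montanari and Zhou (2024), who also report concurrent work by Huang, Sellke and Sun. A constant drift $\beta$ corresponds to the Gaussian waves of Csóka et al. (2015). Montanari and Subag (2023) use related second-order steps for random polynomial equations.

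The tree expansion below follows the method of Bayati et al. (2015) and Jones and Pesenti (2024). Repairing errors with shrinking blocks of fresh variables follows an idea of Kim and Roche (1998).

### Standard Tools

We use two tools repeatedly.

*The Lovász local lemma.* If each of finitely many events has probability at most $p$, each is independent of all but at most $k$ others, and $ep(k+1)\le1$, then with positive probability none occurs.

*Gaussian hypercontractivity.* For polynomials of bounded degree in Gaussian variables, with scalar or vector values, each $L^p$ norm with $p<\infty$ is at most a constant times the $L^2$ norm. See Janson (1997) for this fact and for Wick products.

### Proof of Theorem 1

Choose $\delta>(1-\Theta_0)/2$ and $\varepsilon\in(0,1)$ with $\delta+3\varepsilon<c$. Take $\kappa$ from Lemma 1, and then a strategy for $\rho=\varepsilon\kappa/512$. Set $\ell_0=\max(2T+1,5)$.

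For large $d$, Lemmas 2 and 3 give an embedding of dimension at most $\lceil\delta d\rceil+3\varepsilon d\le\lfloor cd\rfloor$. Its signed scores exceed $\kappa/4$, and its squared norms are $O(\sqrt d)$. Multiply it by $2/\sqrt\kappa$ and pad it with zeros. ∎

### Proof of Lemma 1

**Step 1: A nonnegative function.** Take the positive eigenfunction of Section 2.3 at $\zeta=\sqrt{\Theta_0}$, and substitute $\tau=\sqrt2(t-\zeta)$. This gives a function $\psi$ on $[\tau_0,\infty)$, where $\tau_0=-\sqrt{2\Theta_0}$, with

$$\psi''=(\tau^2/4-\Theta_0/2)\psi,\qquad\psi'(\tau_0)=0 .$$

Normalize it so that $\int\psi^2=1$, and put $F=-2\psi'/\psi$. Then

$$F'=\Theta_0+\tfrac12(F^2-\tau^2),\qquad F''=FF'-\tau,\qquad F(\tau_0)=F'(\tau_0)=0.\tag{1}$$

Since $(\psi^2)'=-F\psi^2$, we have $(\psi^2F')'=-\tau\psi^2$. The function $\psi^2F'=2\psi'^2-2\psi\psi''$ vanishes at $\tau_0$ and at infinity. It increases for $\tau<0$ and decreases for $\tau>0$. Hence $F'\ge0$, and so $F\ge0$.

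By (1), $F^2\ge\tau^2-2\Theta_0$, so $F(\tau)\ge\tau/2$ for $\tau\ge2$. For such $\tau$,

$$\psi(\tau)^2F'(\tau)=\int_\tau^\infty r\psi(r)^2\,dr\le2\int_\tau^\infty F\psi^2=2\psi(\tau)^2 .$$

Thus $F'$ is bounded.

Let $\tau$ have density $\psi^2$. Integration by parts gives $\mathbb Ef'=\mathbb E[fF]$ whenever $f(\tau_0)=0$ and $f,f'$ grow at most polynomially. Taking $f=F$, $f=\tau F'$ and $f=FF'$, and using (1), we obtain

$$\mathbb EF'=\mathbb EF^2,\qquad\mathbb EF'=\mathbb E\tau^2,\qquad\mathbb EF'^2=\mathbb E[\tau F].$$

Averaging the first equation in (1) then gives $\mathbb EF'=\Theta_0$. Therefore

$$\tfrac12\mathbb E(F'-1)^2+\tfrac14\mathbb E(F-\tau)^2=\tfrac12(1-\Theta_0).$$

Fix $\kappa>0$ so small that

$$\tfrac12\mathbb E(F'-1)^2+\tfrac14\mathbb E(F-\tau+\kappa)^2<\delta,\qquad\kappa^2/4<\delta.\tag{2}$$

**Step 2: Controls in continuous time.** Let $M_q=B_{q^2}$ for $0\le q\le1$, where $B$ is a Brownian motion. Fix a small $q_0>0$, and let $U_{q_0}$ be a function of $M_{q_0}$ with density $\psi^2$. For $q\ge q_0$, solve

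$$dU_q=\frac{dM_q}q-F(U_q)\frac{dq}q+d\Lambda_q,$$

where $\Lambda$ reflects $U$ at $\tau_0$.

In the time variable $2\log q$, this is a reflected Brownian motion with Lipschitz drift $-F/2=\psi'/\psi$. It has a strong solution, and $\psi^2$ is its stationary density. So every $U_q$ has density $\psi^2$. Itô's formula and (1) give

$$d\big(qF(U_q)\big)=F'(U_q)\,dM_q+\big(F(U_q)-U_q\big)\,dq .$$

The reflection term disappears because $F'(\tau_0)=0$.

Put $(\phi_q,\beta_q)=(0,\kappa)$ for $q<q_0$. For $q\ge q_0$, put

$$\phi_q=F'(U_q)-1,\qquad\beta_q=F(U_q)-U_q+\kappa .$$

By (2), $\sup_q\big(\frac12\mathbb E\phi_q^2+\frac14\mathbb E\beta_q^2\big)<\delta$. Moreover,

$$Y:=\int_0^1(1+\phi_q)\,dM_q+\int_0^1\beta_q\,dq=\kappa+F(U_1)+M_{q_0}-q_0F(U_{q_0}).$$

Since $F\ge0$ and $\mathbb EF^2<1$, we have $\|(\kappa-Y)_+\|_{L^2}\le2q_0$. Choose $q_0<\min(1,\rho/4)$.

**Step 3: Discretization.** The controls are continuous in $L^2$ except at $q_0$. Replacing them by their left endpoint values on a fine uniform grid therefore changes $Y$ arbitrarily little in $L^2$.

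Each of these finitely many values is an $L^2$ limit of polynomials in the earlier increments of $M$ on refinements of the grid. This follows from martingale convergence and the density of polynomials in Gaussian $L^2$. So we may take a large $T$, put $\Delta_t=M_{t/T}-M_{(t-1)/T}$, and find polynomials $\phi_t,\beta_t$ in $\Delta_1,\dots,\Delta_{t-1}$ such that $\frac12\mathbb E\phi_t^2+\frac14\mathbb E\beta_t^2<\delta$ and

$$\Big\|Y-\sum_{t\le T}\Delta_t-\sum_{t<T}\big(\phi_t\Delta_t+\beta_t/T\big)\Big\|_{L^2}<\rho/2.\tag{3}$$

Here we have also dropped the control term with $t=T$, whose norm is $O(T^{-1/2})$.

The $\Delta_t$ are independent centered Gaussians of variance $(2t-1)/T^2$. We may therefore realize them as

$$\Delta_t=\frac1T\sum_{\max(r,s)=t}\Gamma_{rs},$$

which is unchanged when $\Gamma$ is transposed. Define

$$A_{t+1,s}=\frac T{2t}\,\phi_t\Delta_t+\frac12\beta_t\,\mathbf 1_{s=t}\qquad(1\le s\le t<T),$$

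and let all other entries be zero.

Since $\Delta_t$ is centered and independent of the earlier increments, row $t+1$ has mean squared norm $\frac{2t-1}{4t}\mathbb E\phi_t^2+\frac14\mathbb E\beta_t^2<\delta$. Every earlier row is supported on $s<t$ and depends only on $\Delta_1,\dots,\Delta_{t-1}$. Its expected inner product with row $t+1$ is therefore zero.

So $A$ is a strategy with budget $\delta$. Its score is the expression subtracted from $Y$ in (3), and hence $\|(\kappa-h)_+\|_{L^2}<\rho$. ∎

### The Computation at a Single Node

Fix a strategy with budget $\delta$, and let $D=\lceil\delta d\rceil$. Implied constants may depend on the strategy and on $\delta$, but not on $d$. We write $X\approx X'$ if $\mathbb E\|X-X'\|^2=O(1/d)$, using the Frobenius norm for matrices.

**Lemma 4.** *Let $g_1,\dots,g_d,\xi$ be independent standard Gaussian $T\times D$ matrices. There is a $T\times D$ matrix $z=z(g_1,\dots,g_d,\xi)$ of polynomials of bounded degree with the following properties. Row $t$ of $z$ is a positive constant times row $t$ of $\xi$, plus a function of the first $t-1$ rows of the inputs. If $z_{-v}$ is obtained by setting $g_v=0$, and $\Gamma_v=z_{-v}g_v^T$, then:*

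- *(a) $z\approx z_{-v}$;*
- *(b) $zz^T\approx I$ and $z_{-v}z_{-v}^T\approx I$;*
- *(c) $(z-z_{-v})g_v^T\approx A(\Gamma_v)$;*
- *(d) for each fixed polynomial $P$, the $L^2$ norm of $\frac1d\sum_vP(\Gamma_v)-\mathbb EP(\Gamma)$ is $O(d^{-1/4})$.*

*Proof.* All random variables in this proof are Gaussian polynomials of bounded degree. By hypercontractivity and Hölder's inequality, the relation $\approx$ is preserved when we apply a fixed polynomial to quantities that are bounded in $L^2$.

**Definition of $z$.** For a multiset $\alpha=\{(r_1,s_1),\dots,(r_k,s_k)\}$, let $\mathrm{He}_\alpha(\Gamma)$ be the product of monic Hermite polynomials with leading term $\prod_l\Gamma_{r_ls_l}$. Expand $A_{ts}=\sum_\alpha a_{ts\alpha}\mathrm{He}_\alpha$. Only positions with $r_l,s_l<t$ occur.

We write rows as superscripts, and regard the index sets $[d]$ and $[D]$ as disjoint. Put $z=Z/\sqrt D$, where $Z$ is defined by induction on $t$:

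$$Z_i^t=\sqrt{1-\nu_t/\delta}\;\xi_i^t+D^{-1/2}\sum_{v,s}g^s_{vi}\,B^{ts}_{vi},\qquad B^{ts}_{vi}=\sum_\alpha a_{ts\alpha}W^\alpha_{vi},$$

$$W^\alpha_{vi}=D^{-k/2}\sum_{j_1,\dots,j_k}{}'\ \prod_{l=1}^k g^{s_l}_{vj_l}Z^{r_l}_{j_l}.$$

To explain the prime, we describe each term of $Z_i^t$ by a tree rooted at $i$. The $\xi$ term is a single node. In any other term, the root has one child $v$, whose children $j_1,\dots,j_k$ carry trees from the expansions of the $Z^{r_l}_{j_l}$. The prime means that we keep only the terms for which all indices in this whole tree, including $i$ and $v$, are distinct.

Each tree edge $\{w,j\}$ contributes a factor of the form $D^{-1/2}g^s_{wj}$. Each leaf $j\in[D]$ contributes a factor of the form $\xi_j^r$. The number of tree shapes and their coefficients are bounded independently of $d$. The stated form of row $t$ follows from the definition.

**A counting bound.** Fix a forest of this kind with $p$ edges, and fix the indices of its roots. Assign indices to the other nodes, now allowing repetitions. The *image* of an assignment is the resulting simple graph on the indices.

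The corresponding term has mean $O(d^{-p/2})$. Its mean is zero unless every edge of the image is covered at least twice, in which case the image has at most $p/2$ edges. Each component of the image contains a root index, so at most $p/2$ indices are then free to be chosen. This bound drops by one if the assignment is *defective*, meaning that its image contains at least one of the following:

- a cycle;
- a path between two distinct root indices;
- an index, prescribed in advance, that is not a root index.

Thus the absolute means of all terms sum to $O(1)$, and those of the defective terms sum to $O(1/d)$. Applying this to two copies of the forest gives:

$$\text{any subsum has }L^2\text{ norm }O(1),\text{ and any subsum of defective terms is}\approx0.\tag{4}$$

**Proof of (a).** Let $\hat Z=\sqrt D\,z_{-v}$. Every term of $Z_i^t-\hat Z_i^t$ uses the prescribed index $v$. Apply (4) and average over $i$.

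**Proof of (b).** We use induction on the number of rows. Assume (b) for the first $t-1$ rows. We first show that

$$B^{ts}_{vi}\approx A_{ts}(\Gamma_v).\tag{5}$$

Condition on all inputs except $g_v$. The columns of $\Gamma_v$ are then independent centered Gaussians with covariance $z_{-v}z_{-v}^T$. The Wick product of the entries listed in $\alpha$ is

$$\widehat W=D^{-k/2}\sum_{\mathbf j}\Big(\prod_l\hat Z^{r_l}_{j_l}\Big)\;{:}\prod_lg^{s_l}_{vj_l}{:}\,.$$

The variable $W^\alpha_{vi}$ has the same form, with coefficients $p_{\mathbf j}$ in place of $\prod_l\hat Z^{r_l}_{j_l}$. These coefficients do not involve $g_v$, and they vanish unless $i,j_1,\dots,j_k$ are distinct. The Wick isometry gives

$$\mathbb E(W^\alpha_{vi}-\widehat W)^2\le k!\,D^{-k}\sum_{\mathbf j}\mathbb E\Big(p_{\mathbf j}-\prod_l\hat Z^{r_l}_{j_l}\Big)^2.$$

If $i,j_1,\dots,j_k$ are distinct, every term of the difference either uses $i$ or has two trees that share an index. Such terms are defective, so the summand is $O(1/d)$. The other $O(D^{k-1})$ summands are $O(1)$ each. Hence $W^\alpha_{vi}\approx\widehat W$.

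A Wick product is a fixed polynomial in the variables and their covariances. It equals $\mathrm{He}_\alpha$ when the covariance is the identity. The induction hypothesis therefore gives $\widehat W\approx\mathrm{He}_\alpha(\Gamma_v)$, which proves (5). The same conditioning shows that $\mathbb EP(\Gamma_v)=\mathbb EP(\Gamma)+O(d^{-1/2})$ for every fixed polynomial $P$ in the first $t-1$ rows.

No variable with coordinate index $i$ occurs in any $B^{ts}_{vi}$. So for $t'\le t$,

$$\mathbb E[Z_i^tZ_i^{t'}]=(1-\nu_t/\delta)\mathbf 1_{t=t'}+\frac1D\sum_{v,s}\mathbb E[B^{ts}_{vi}B^{t's}_{vi}]=\mathbf 1_{t=t'}+O(d^{-1/2}),$$

where we used (5) and $\mathbb E[AA^T]=\operatorname{diag}(\nu_1,\dots,\nu_T)$.

For $i\ne j$, expand the covariance of $Z_i^tZ_i^{t'}$ and $Z_j^tZ_j^{t'}$ into pairs of terms. Terms with disjoint images are independent. In every other pair, the joint image connects $i$ to $j$, and the covariance vanishes unless each of its edges is covered at least twice. The counting bound shows that the total is $O(1/d)$.

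Thus $D^{-1}\sum_iZ_i^tZ_i^{t'}\approx\mathbf 1_{t=t'}$. Together with (a), this completes the induction.

**Proof of (c).** The $(t,s)$ entry of the left side is $D^{-1/2}\sum_ig^s_{vi}(Z_i^t-\hat Z_i^t)$. We view it as a sum over trees rooted at $v$. In each term, $v$ also occurs in the subtree rooted at $i$.

If that occurrence is not the child of $i$, then the edge $\{v,i\}$ closes a cycle in the image. By (4), the sum of these terms is $\approx0$. By (5), the remaining terms sum to

$$\frac1D\sum_{i,s'}g^s_{vi}g^{s'}_{vi}B^{ts'}_{vi}\approx\sum_{s'}\frac{(g_vg_v^T)_{ss'}}D\,A_{ts'}(\Gamma_v)\approx A_{ts}(\Gamma_v).$$

**Proof of (d).** For $v\ne w$, let $z'$ be obtained by setting $g_v=g_w=0$. As in (a), $z_{-v}\approx z'$. Their difference is independent of $g_v$, so $\Gamma_v\approx z'g_v^T$. Likewise, $\Gamma_w\approx z'g_w^T$.

Given $z'$, the matrices $z'g_v^T$ and $z'g_w^T$ are independent and Gaussian, with column covariance $z'z'^T\approx I$. Hence

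$$\mathbb E[P(\Gamma_v)P(\Gamma_w)]=(\mathbb EP(\Gamma))^2+O(d^{-1/2}),\qquad\mathbb EP(\Gamma_v)=\mathbb EP(\Gamma)+O(d^{-1/2}).$$

Expanding the square gives (d). ∎

### Proof of Lemma 2

Attach infinite trees to make the graph $d$-regular, and label the new edges $+1$. This creates no cycles.

**The messages.** Each node $u$ receives the following independent private variables:

- a standard Gaussian $T\times D$ matrix $\xi_u$;
- a uniformly random orthogonal $D\times D$ matrix $R_u$;
- for each neighbor $v$, the lower Cholesky factor $L_{u\to v}$ of $gg^T$, where $g$ is a fresh standard Gaussian $T\times D$ matrix.

Using the map $z$ from Lemma 4, define

$$z_u=z\big((y_{uw}\,g_{w\to u}R_u^T)_{w\in N(u)},\ \xi_u\big)R_u .$$

Let $z_{u\to v}$ be the same expression with $g_{v\to u}$ replaced by zero. Let $H_{u\to v}$ be the lower Cholesky factor of $z_{u\to v}z_{u\to v}^T$, and put

$$g_{u\to v}=L_{u\to v}H_{u\to v}^{-1}z_{u\to v}.$$

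These equations define the messages one row at a time, since row $t$ of an outgoing message uses only the first $t-1$ rows of the incoming ones.

The first $t$ rows of $g_{u\to v}$ depend only on the private variables of nodes reached from $u$ by non-backtracking walks of length less than $t$ that do not start with $uv$. The girth exceeds $2T$, so the messages entering $u$ are independent of each other and of the private variables of $u$. In particular, the fresh row of $\xi_u$ in each round makes $H_{u\to v}$ invertible almost surely.

We claim that every message is exactly a standard Gaussian matrix. Suppose that this holds for the first $t-1$ rows. Then the first $t-1$ rows of the matrices $y_{uw}g_{w\to u}R_u^T$ are jointly standard Gaussian and independent of $R_u$. Hence the first $t$ rows of $H_{u\to v}^{-1}z_{u\to v}$ form a uniformly random orthonormal frame, independent of $L_{u\to v}$. This is the joint law of the two Gram–Schmidt factors of a Gaussian matrix, which proves the claim. Lemma 4 therefore applies at every node.

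**The scores.** Write $X=O_*(d^{-a})$ if, for all fixed $\gamma,p>0$, we have $\Pr(\|X\|>d^{-a+\gamma})\le d^{-p}$ for large $d$. By hypercontractivity and Markov's inequality, every estimate in Lemma 4 also holds in this sense.

Put

$$\Gamma_{uv}=y_{uv}z_{u\to v}g_{v\to u}^T,\qquad K_{u\to v}=\sqrt D\,H_{u\to v}L_{u\to v}^{-1}.$$

Then $\Gamma_{uv}$ is the matrix $\Gamma_v$ of Lemma 4 at the node $u$, and it is $O_*(1)$. We also have $\sqrt D\,z_{u\to v}=K_{u\to v}g_{u\to v}$. Part (b) and $L_{u\to v}L_{u\to v}^T/D\approx I$ give $K_{u\to v}=I+O_*(d^{-1/2})$. From

$$\Gamma_{uv}K_{v\to u}^T=y_{uv}\sqrt D\,z_{u\to v}z_{v\to u}^T=K_{u\to v}\Gamma_{vu}^T,$$

we obtain $\Gamma_{vu}=\Gamma_{uv}^T+O_*(d^{-1/2})$.

Now multiply the identity

$$z_uz_v^T=z_uz_{v\to u}^T+z_{u\to v}(z_v-z_{v\to u})^T+(z_u-z_{u\to v})(z_v-z_{v\to u})^T$$

by $y_{uv}\sqrt D$. Apply (c) at $u$ to the first term, (c) at $v$ to the second, and (a) to the third. The result is

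$$y_{uv}\sqrt D\,z_uz_v^T=\Gamma_{uv}+A(\Gamma_{uv})+A(\Gamma_{uv}^T)^T+O_*(d^{-1/2}).$$

The vectors $x_u=D^{1/4}T^{-1/2}z_u^T\mathbf 1$ therefore satisfy

$$y_{uv}x_u^Tx_v=h(\Gamma_{uv})+O_*(d^{-1/2}),\qquad\|x_u\|^2=\sqrt D\,\big(1+O_*(d^{-1/2})\big).$$

**All nodes at once.** Choose a polynomial $Q$ close to $\sqrt{(h-\kappa)_+}$ in Gaussian $L^4$, and let $P=(h-\kappa-Q^2)^2$. Then $P\ge(\kappa-h)_+^2$ pointwise. If $Q$ is close enough, then $\mathbb EP(\Gamma)<\rho^2$.

By (d) and the estimates above, the required deficit and norm bounds fail at a given node with probability smaller than any fixed power of $1/d$. This event depends only on private variables within distance $T+1$ of the node. It is therefore independent of all but at most $d^{2T+3}$ other such events. The local lemma gives an outcome in which no node of the original graph fails. Removing the attached trees can only decrease the deficit. ∎

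### Proof of Lemma 3

**One repair step.** Suppose that $\operatorname{def}_{\kappa'}(x)\le\rho$ with $\rho>0$. Let $k\ge\sqrt d$ be an integer, and let $\lambda>0$. We construct $w:V\to\mathbb R^k$ such that the concatenation $x\oplus w$ satisfies

$$\|w_u\|^2\le5\rho\sqrt d,\qquad\operatorname{def}_{\kappa'-\lambda}(x\oplus w)\le\frac{16\rho^2d}{k\lambda}.\tag{6}$$

Put $r_{uv}=(\kappa'-y_{uv}x_u^Tx_v)_+$ and $\theta=(\rho\sqrt d)^{1/2}$. Let $S$ be the symmetric matrix with $S_{uv}=y_{uv}r_{uv}/(2\theta)$ on edges and zero elsewhere. Each row of $S$ has squared norm at most $\theta^2/4$.

Let $\Sigma=(\theta I+S)^2$. Its diagonal entries lie in $[\theta^2,5\theta^2/4]$. Since the girth is at least $5$, we have $\Sigma_{uv}=y_{uv}r_{uv}$ on edges, and $\Sigma_{vv'}=S_{uv}S_{uv'}$ for distinct $v,v'\in N(u)$. Hence the principal submatrix of $\Sigma$ on $N(u)$ has operator norm at most $3\theta^2/2$.

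Let the $w_u$ be the rows of $\sqrt{2/k}\,(\theta I+S)\Xi$, where $\Xi$ is a standard Gaussian $n\times k$ matrix. The ratio $\chi_u=\|w_u\|^2/\Sigma_{uu}$ has mean $2$, and it lies in $[1,4]$ with probability $1-e^{-\Omega(k)}$. Condition on such a $w_u$. Gaussian regression gives

$$y_{uv}w_u^Tw_v=\chi_ur_{uv}+\eta_v\qquad(v\in N(u)),$$

where $\eta$ is a centered Gaussian vector. Its covariance has operator norm at most

$$3\theta^2\|w_u\|^2/k\le\sigma^2:=16\rho^2d/k .$$

The norm $\|\eta\|_4$ has mean at most $(3d)^{1/4}\sigma$, and it is a $\sigma$-Lipschitz function of a standard Gaussian vector. So $\|\eta\|_4\le2\sigma d^{1/4}$ with probability $1-e^{-\Omega(\sqrt d)}$.

When both events hold, the new signed score of $uv$ is at least $\kappa'+\eta_v$. Its shortfall below $\kappa'-\lambda$ is at most $(|\eta_v|-\lambda)_+\le\eta_v^2/(4\lambda)$. The deficit at $u$ is thus at most

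$$\frac{\|\eta\|_4^2}{4\lambda\sqrt d}\le\frac{\sigma^2}\lambda .$$

The events at $u$ depend only on the rows of $\Xi$ within distance $2$ of $u$. The local lemma now gives (6).

**Iteration.** For $j\ge0$, set

$$k_j=\lceil\varepsilon2^{-j}d\rceil,\qquad\lambda_j=\kappa2^{-j-2},\qquad\rho_j=\varepsilon\kappa\,4^{-j-4}\,2^{-2^j}.$$

Then $\rho_0=\varepsilon\kappa/512$ and $16\rho_j^2d/(k_j\lambda_j)\le\rho_{j+1}$. Apply (6) for $j=0,\dots,J-1$, where $J=\lceil\log_2\log_2d\rceil$. For large $d$, all these $k_j$ exceed $\sqrt d$.

The final level is above $\kappa/2$, and the shortfall of each edge is at most $\rho_J\sqrt d<\kappa/4$. Hence every signed score exceeds $\kappa/4$. We have appended at most $2\varepsilon d+J\le3\varepsilon d$ coordinates, and each squared norm has grown by at most $5\sqrt d\sum_j\rho_j\le\kappa\sqrt d$. ∎

### Proof of Claim 1

Let $k=nD$, view $x$ as a point of $\mathbb R^k$, and put $f_{uv}(x)=x_u^Tx_v$. On the set where no $f_e$ vanishes, consider the map $x\mapsto x-\sum_e\nabla f_e(x)/f_e(x)$. By Sard's theorem, it has a regular value $p$.

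If a labeling can be fitted, then the embeddings that fit it form a nonempty open set. The function $\sum_e\log|f_e(x)|-\|x-p\|^2/2$ tends to $-\infty$ at the boundary of this set and at infinity. It therefore has a critical point in the set. Putting $\lambda_e=1/f_e(x)$ gives a solution of

$$\lambda_ef_e(x)=1\quad(e\in E),\qquad x-\sum_e\lambda_e\nabla f_e(x)=p .$$

This solution is nonsingular because $p$ is a regular value. Different labelings give different solutions.

In the variables $(\lambda,x)$, the system has $m$ equations of bidegree $(1,2)$ and $k$ equations of bidegree at most $(1,1)$. By the multihomogeneous Bézout theorem (Morgan and Sommese, 1987), the number of isolated solutions is at most the coefficient of $b^k$ in $(1+2b)^m(1+b)^k$. Evaluating at $b=1/8$ bounds this coefficient by $(5/4)^m(9/8)^k8^k=(5/4)^m9^k$. ∎

### Proof of Corollary 1

If every labeling can be fitted, Claim 1 gives $m\le nD\ln9/\ln(8/5)<4.68\,nD$. This proves the lower bounds in parts 1 and 2 and the upper bounds in part 3. For the other bounds, use Theorem 1 with $c=0.20499$. Part 1 is then immediate.

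For part 2, we use the standard fact that, with probability tending to one, the cycles shorter than $\ell_0$ in a random $d$-regular graph are pairwise at distance at least $3$. Delete one node from each such cycle, apply Theorem 1, and append one coordinate. Give each deleted node $s$ the vector $(0,\dots,0,1)$. Give each neighbor $v$ of $s$ the last coordinate $y_{sv}/2$, and give all other nodes the last coordinate zero. The restored edges are fitted, and the other scores change by at most $1/4$. The dimension is at most $cd+1\le0.205d$ for large $d$.

For part 3, let $d=\lfloor D/0.205\rfloor$. Erdős and Sachs (1963) give a $d$-regular graph of girth at least $\ell_0$ with $d^{O(\ell_0)}$ nodes. Its bipartite double cover is also $d$-regular with girth at least $\ell_0$. If $C$ is large and $n\ge D^C$, disjoint copies of this cover occupy at least $99.9\%$ of the nodes, in either the graph or the matrix setting. By part 1, every labeling of their union can be fitted in dimension $D$. For large $D$, the union has at least $0.999\,d/2>2.43D$ edges per node. ∎
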